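# Second Order Bounds Are Optimal for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the weights of a majority vote can be chosen in polynomial time when nothing is assumed about the correlation of the classifiers. Suppose that some unknown weighting produces a given joint distribution of vote counts and labels. For every such distribution and any number of classes, we identify the exact risk that an efficient learner with real weights and class biases can guarantee. It is attained by minimizing a new second order PAC-Bayesian bound, which puts weights on pairs of classifiers and is convex in the first two moments of a Gaussian posterior. Lowering the risk by any additive constant is NP-hard, so bounds of higher order cannot give a better guarantee. Convex surrogate losses do not suffice: with $K$ classes they may certify accuracy $1/K$ where the optimum is about $1/2$. For guarantees in terms of the margin alone we obtain the optimum in closed form. It is at most half of each of the first order bound, the tandem bound, and the C-bound.

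## 1 Introduction

Random forests (Breiman, 2001), boosting (Freund and Schapire, 1996), and many other ensemble methods predict by a weighted majority vote. For independent classifiers the choice of weights is well understood (Berend and Kontorovich, 2015). For correlated classifiers the usual approach is to bound the risk by a tractable function of the weights and to minimize the bound.

The first order bound, twice the average risk of the classifiers (Langford and Shawe-Taylor, 2002), is easy to minimize, but it is blind to cancellation of errors. The C-bound (Lacasse et al., 2007; Germain et al., 2015) brings in the second moment of the margin. Masegosa et al. (2020) bound the risk by four times the tandem loss, which is the probability that two randomly drawn classifiers err together, and show that this bound is suitable for optimization. Wu et al. (2021) sharpen it to the strength of the C-bound. Other authors randomize the weights and optimize non-convex objectives (Zantedeschi et al., 2021; Leblanc and Germain, 2025; Bastian et al., 2026). This work leaves a basic question open: what is the tightest bound that can be minimized efficiently?

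The known limitations do not answer it. It is NP-hard to find a halfspace with risk noticeably below $1/2$, even if one with risk near zero exists (Guruswami and Raghavendra, 2009; Feldman et al., 2009, 2012). Under a margin assumption, the hinge loss has the best worst-case ratio among convex losses up to a factor of two (Ben-David et al., 2012). There are also lower bounds on this ratio for kernel methods (Daniely et al., 2014) and for proper learners (Diakonikolas et al., 2019). These results concern the worst distributions of votes. Bounds for the majority vote are designed to exploit favorable ones.

We answer the question separately for every distribution of votes. We call the joint distribution $\nu$ of the vote counts and the label the *profile* of a weighting, and we define an explicit quantity $G(\nu)$. If some weighting has profile $\nu$, then a convex program finds a vote with risk $G(\nu)+\varepsilon$, and finding one with risk $G(\nu)-\varepsilon$ is NP-hard (Theorem 2). The program minimizes a PAC-Bayesian bound that, like the tandem bound, involves only pairs of classifiers. Unlike in the tandem bound, the weights of the pairs are free variables. They determine the covariance of a Gaussian posterior.

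We also specialize the result to guarantees that depend only on the distribution of the margin, as the first order bound, the tandem bound, and the C-bound do. In this case the optimum is one half of the hinge loss at its best scale, and it is attained with ordinary probability weights (Theorem 5).

The form of our main theorem is modeled on that of Raghavendra (2008), who showed under the Unique Games Conjecture that a semidefinite program is optimal for every constraint satisfaction problem. That theorem concerns constraints of bounded arity over a finite alphabet. Here every example involves all the weights, and we assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Gaussian rounding goes back to Goemans and Williamson (1995). Our reduction uses the combination of smooth Label Cover, linear constraints, and a central limit theorem developed by Guruswami et al. (2016) for geometric problems (see also Briët et al., 2017).

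## 2 General problem setup

**Multiclass classification.** The number of labels $K\ge2$ is fixed. We are given classifiers $h_1,\dots,h_M:\mathcal X\to[K]$ and an i.i.d. sample $S$ of $n$ examples $(X,Y)$ from a distribution $D$. The classifiers do not depend on $S$. We represent an input $X$ by the $K\times M$ matrix $x$ of centered votes, whose $j$-th column is $e_{h_j(X)}-\frac1K\mathbf 1$.

**Majority vote.** For a vector of scores $u\in\mathbb R^K$ let $\ell(u,y)=\mathbb 1(\arg\max_k u_k\ne y)$, with ties resolved toward the smallest index. The vote with weights $w\in\mathbb R^M$ and biases $b\in\mathbb R^K$ has risk
$$L(w,b)=\mathbb E_D[\ell(xw+b,Y)].$$
Biases are weights on the constant classifiers. In binary classification, negative weights are weights on the complemented classifiers, as in Germain et al. (2015). In Section 3.2 we dispense with both.

**Profiles.** The profile of $w$ is the distribution of $(V,Y)$, where $V=xw$. A *rational profile* is any finitely supported distribution of $(V,Y)$ with $\sum_kV_k=0$ whose values and probabilities are rational.

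**Efficient learners.** An efficient learner receives $M$ and i.i.d. examples $(x,Y)$, runs in time polynomial in $M$, and returns a pair $(w,b)$. It may be randomized. It *guarantees risk $r$ on $\nu$* if the expected risk of its output is at most $r$ whenever some $w\in[-1,1]^M$ has profile $\nu$. Nothing is assumed about the other weightings.

## 3 Second order oracle bounds and their optimality

Let $\rho=\mathcal N(\bar w,C)$ be a Gaussian posterior over the weights, and let $W=C+\bar w\bar w^\top$ be its second moment. On an input $x$ the scores have mean and second moment
$$\mu=x\bar w,\qquad T=xWx^\top.$$
The matrix $T$ is a sum over pairs of classifiers, in which the pair $(h_j,h_{j'})$ has weight $W_{jj'}$.

A *rounding* $R$ is a distribution over triples $(\alpha,t,b)\in\mathbb R\times[0,\infty)\times\mathbb R^K$. The vote $\mathrm{MV}^R_\rho$ draws such a triple, draws $w\sim\mathcal N(\alpha\bar w,t^2C)$, and predicts with $(w,b)$. Its probability of error on $(x,y)$ is
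$$r_y(\mu,T)=\mathbb E\big[\ell\big(\alpha\mu+t(T-\mu\mu^\top)^{1/2}g+b,\;y\big)\big],$$
where $g$ is an independent standard Gaussian vector.

A *second order surrogate* consists of a rounding $R$ and functions $\Phi_1,\dots,\Phi_K$. Each $\Phi_y$ is a maximum of finitely many rational affine functions of $(\mu,T)$ and satisfies
$$\Phi_y(\mu,T)\ge r_y(\mu,T)\quad\text{whenever }T\succeq\mu\mu^\top.\tag{1}$$
The value of the surrogate on a profile is $\Phi(\nu)=\mathbb E_\nu[\Phi_Y(V,VV^\top)]$.

**Theorem 1 (Second Order Oracle Bound).** *For every second order surrogate and every Gaussian $\rho$,*
$$L(\mathrm{MV}^R_\rho)\le\mathbb E_D\big[\Phi_Y(x\bar w,\,xWx^\top)\big].$$
*The bound is convex in $(\bar w,W)$ on the convex set $W\succeq\bar w\bar w^\top$. If $\rho$ is a point mass at a weighting with profile $\nu$, the bound equals $\Phi(\nu)$.*

*Proof.* Take the expectation of (1). The arguments of $\Phi_Y$ are linear in $(\bar w,W)$, and for a point mass they are $(V,VV^\top)$. ∎

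For example, let $K=2$ and use the trivial rounding $(\alpha,t,b)=(1,0,0)$. Let $m$ be the score of the correct label minus that of the other label. Then $(1-m)^2$ is affine in $(V,VV^\top)$ and defines a surrogate. On probability weights it gives the tandem bound. Optimizing the scale of the weights gives the C-bound.

To describe the best surrogate, we call a random pair $(P,Y)$ a *splitting* of $\nu$ if $P$ is a distribution on $\mathbb R^K$ and drawing $V\sim P$ yields $(V,Y)\sim\nu$. Let $\mu_P$, $\Sigma_P$, and $T_P$ be the mean, covariance, and second moment of $P$. We define the *Gaussian risk* of the profile by
$$G(\nu)=\sup_{(P,Y)}\ \inf_{\alpha,t,b}\ \mathbb E\big[\ell\big(\alpha\mu_P+t\,\Sigma_P^{1/2}g+b,\;Y\big)\big].\tag{2}$$
Thus an adversary writes the profile as a mixture and replaces each component by a Gaussian with the same first two moments. The learner may then rescale the means, rescale the fluctuations, and add biases.

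The following theorem is our main result.

**Theorem 2 (Optimality of Second Order Bounds).** *Let $\nu$ be a rational profile and let $\varepsilon>0$.*

1. *There is an efficient learner that guarantees risk $G(\nu)+\varepsilon$ on $\nu$. It minimizes a convex PAC-Bayesian bound based on a second order surrogate.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner guarantees risk $G(\nu)-\varepsilon$ on $\nu$.*

We prove the first part in Section 4 and the second in Section 5.

To see what the theorem says about bounds, let $B$ be any function of the profile. It may involve moments of any order and need not be convex. Suppose that $B$ can be minimized efficiently, in the weak sense that for each $\varepsilon>0$ some efficient learner has expected risk at most $\varepsilon$ above the smallest value of $B$ over $w\in[-1,1]^M$. Then $B(\nu)\ge G(\nu)$ for every rational profile, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

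The link between (1) and (2) is a duality. We call a rounding *elementary* if $\alpha$ and $t>0$ are fixed rationals and $b\sim\mathcal N(b_0,s^2I)$ with rational $b_0$ and $s>0$. A surrogate is *smooth* if its rounding is a finite mixture of elementary ones with rational weights.

**Lemma 3.** *For every rational profile $\nu$, every second order surrogate satisfies $\Phi(\nu)\ge G(\nu)$, and the infimum of $\Phi(\nu)$ over smooth surrogates is $G(\nu)$.*

The proof is in Appendix A.

### 3.1 Comparison with convex bounds

We call a bound *convex* if its rounding has $t=0$ and each $\Phi_y$ is a convex function of $\mu$ alone that satisfies (1). This covers the usual convex surrogate losses. The next theorem shows that they can be far from optimal.

**Theorem 4.** *Let $\eta\in(0,1)$ be rational, let $Y$ be uniform on $[K]$, and let $V=U(e_Y-\frac1K\mathbf 1)$. Here $U$ is independent of $Y$, equals $1$ with probability $1-\eta$, and equals $-(1-\eta)/\eta$ otherwise. A weighting with this profile $\nu$ has risk $\eta$, every convex bound is at least $1-1/K$ on $\nu$, and*
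$$\tfrac12\le G(\nu)\le\tfrac12+\tfrac\eta2.$$

*Proof.* The vote errs exactly when $U<0$. Since $\mathbb E[V\mid Y]=0$, Jensen's inequality shows that a convex bound is at least $\frac1K\sum_y\mathbb E[\ell(b,y)]=1-\frac1K$.

For the upper bound on $G$, fix a splitting, take $\alpha=1$ and $b=0$, and let $t\to\infty$. The error tends to $1/2$ on components that are not point masses. It is $0$ on point masses with $U=1$. The remaining components have total probability at most $\eta$.

For the lower bound, let $P$ be the distribution of $V$ given $Y$. Up to a common shift the scores are $Ze_Y+b$, where $Z$ is a centered Gaussian. If $t=0$, the accuracy is $1/K$. Otherwise let $\Delta\ge0$ be the gap between the two largest biases, and let $p=\mathbb P(Z>\Delta)\le1/2$. One label is predicted correctly with probability $1-p$ and each of the others with probability at most $p$. The accuracy is therefore at most $(1+(K-2)p)/K\le1/2$. ∎

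### 3.2 A specialized bound in terms of the margin

For a probability vector $w$, define the margin $m_w=1-2\sum_jw_j\mathbb 1(h_j(X)\ne Y)$. For any number of classes, the vote can err only if $m_w\le0$. For a random variable $m$ with positive mean we define the *half-hinge bound*
$$H(m)=\frac12\inf_{\theta>0}\mathbb E\big[(1-m/\theta)_+\big].$$

**Theorem 5 (Optimal Margin Bound).**

1. *For any $K$, there is a learner that runs in time polynomial in $M$ and $n$, returns a probability vector with no biases, and has expected risk at most $\inf_wH(m_w)+O(\sqrt{M/n})$. The infimum is over probability vectors with $\mathbb E[m_w]>0$.*
2. *Let $K=2$ and let $\nu$ be a rational profile in which $Y$ is uniform and $m=V_Y-V_{3-Y}$ is independent of $Y$ and has positive mean. Then $G(\nu)=H(m)$.*

The proof is in Appendix B. By Theorem 2, $H$ is thus the best efficient guarantee for a margin distribution specified up to scale. Negative weights and biases do not improve it.

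The learner minimizes the hinge loss and then adds a random amount of weight to one randomly drawn classifier. This plays the role of the random threshold with which Kalai et al. (2008) gain a factor of two in $L_1$ regression.

### 3.3 Comparison with the first order bound, the tandem bound, and the C-bound

Taking $\theta=1$ shows that $H(m_w)$ is at most the average risk of the classifiers, which is half of the first order bound. For every $a>0$ we have $(1-2am)_+\le(1-am)^2$, and hence
$$H(m_w)\le\tfrac12\,\mathbb E[(1-am_w)^2].$$
The choice $a=1$ gives half of the tandem bound, and $a=\mathbb E[m_w]/\mathbb E[m_w^2]$ gives half of the C-bound. These improved guarantees apply to the perturbed weights returned by the learner, rather than to $w$ itself.

For light-tailed margins the gain is larger. Appendix B shows that $2H(m)$ is the probability of the largest lower tail of $m$ that has mean zero. If $m$ has a log-concave density, so does this tail, and at least a fraction $1/e$ of its mass lies below its mean (Grünbaum, 1960). Therefore
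$$H(m)\le\tfrac e2\,\mathbb P(m\le0),$$
with equality when $m$ is a constant minus an exponential variable. For a Gaussian margin whose mean is $s$ standard deviations, the C-bound is $1/(1+s^2)$, whereas $H$ is within a factor $1.36$ of the true risk.

## 4 Second order PAC-Bayesian bounds

We obtain empirical bounds from the following inequality, in which $\hat L$ denotes the empirical zero-one loss.

**Theorem 6 (PAC-Bayes-$\lambda$ Inequality; Thiemann et al., 2017).** *Let $\Pi$ be a distribution over predictors that is independent of $S$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all distributions $Q$ and all $\lambda\in(0,2)$,*
$$\mathbb E_Q[L]\le\frac{\mathbb E_Q[\hat L]}{1-\lambda/2}+\frac{\mathrm{KL}(Q\|\Pi)+\ln(2\sqrt n/\delta)}{\lambda(1-\lambda/2)n}.$$

### 4.1 A general bound for multiclass classification

For a smooth surrogate, define
$$\kappa=\mathbb E_R\big[\max(1,\alpha^2/t^2)\big],\qquad \hat\Phi(\rho,S)=\frac1n\sum_{i=1}^n\Phi_{Y_i}(x_i\bar w,\,x_iWx_i^\top).$$

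**Theorem 7.** *Fix a smooth surrogate, a prior $\pi=\mathcal N(0,\sigma^2I)$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all Gaussian $\rho$ and all $\lambda\in(0,2)$,*
$$L(\mathrm{MV}^R_\rho)\le\frac{\hat\Phi(\rho,S)}{1-\lambda/2}+\frac{\kappa\,\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)}{\lambda(1-\lambda/2)n}.$$
*For fixed $\lambda$ the right-hand side is convex in $(\bar w,W)$.*

*Proof.* Apply Theorem 6 to predictors indexed by $(\alpha,t,b,w)$. Both $\Pi$ and $Q$ draw $(\alpha,t,b)$ from $R$. Then $\Pi$ draws $w\sim\mathcal N(0,t^2\sigma^2I)$, and $Q$ draws $w\sim\mathcal N(\alpha\bar w,t^2C)$. By (1), $\mathbb E_Q[\hat L]\le\hat\Phi(\rho,S)$. Moreover,
$$\mathrm{KL}(Q\|\Pi)=\mathbb E_R\Big[\frac{\alpha^2}{t^2}\Big]\frac{\|\bar w\|_2^2}{2\sigma^2}+\mathrm{KL}(\mathcal N(0,C)\|\pi)\le\kappa\,\mathrm{KL}(\rho\|\pi).$$
Convexity follows from the convexity of $\Phi_y$, the concavity of $\ln\det$, and the identity
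$$2\,\mathrm{KL}(\rho\|\pi)=\frac{\operatorname{tr}W}{\sigma^2}-\ln\det\begin{pmatrix}1&\bar w^\top\\ \bar w&W\end{pmatrix}+M(\ln\sigma^2-1).\qquad∎$$

Theorem 7 holds for every $D$. A profile is used only to choose the surrogate.

### 4.2 Minimization of the bound

*Proof of Theorem 2, part 1.* By Lemma 3, fix a smooth surrogate with $\Phi(\nu)\le G(\nu)+\varepsilon/2$. Set $\sigma=1$, $\lambda=n^{-1/2}$, and $\delta=1/n$. The learner minimizes the bound of Theorem 7 to accuracy $1/n$ and returns a draw from $\mathrm{MV}^R_\rho$.

Since $\hat\Phi\ge0$, comparison with $\rho=\pi$ shows that it suffices to consider posteriors with $\mathrm{KL}(\rho\|\pi)\le\mathrm{poly}(M,n)$. Their moments are polynomially bounded, and the eigenvalues of their covariances are at least $e^{-\mathrm{poly}(M,n)}$. The ellipsoid method therefore solves the program in polynomial time.

Let $w\in[-1,1]^M$ have profile $\nu$, and let $\rho^*=\mathcal N(w,\frac1{Mn}I)$. Then $\mathrm{KL}(\rho^*\|\pi)=O(M\ln(Mn))$. The entries of $xx^\top$ are at most $M$ in absolute value and $\Phi_y$ is Lipschitz, so $\mathbb E_S[\hat\Phi(\rho^*,S)]\le\Phi(\nu)+O(1/n)$. Comparing the minimizer with $\rho^*$, the expected risk of the output is at most
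$$\Phi(\nu)+O\big(M\ln(Mn)/\sqrt n\big),$$
where the constant depends only on the surrogate. A polynomial $n$ makes the last term at most $\varepsilon/2$. ∎

For large ensembles the learner need not know $\nu$. It can solve the program with $n=M^3$ for every candidate surrogate whose description has at most $\ln M$ bits, with $\Phi_y$ clipped below at zero, and select the best resulting vote on $n$ fresh examples. This single learner has expected risk at most $G(\nu)+o(1)$ as $M\to\infty$, for every rational profile $\nu$.

## 5 Hardness of improving on the bounds

**Lemma 8.** *For every rational profile $\nu$ and every $\varepsilon>0$, there is a polynomial-time algorithm that maps a Boolean formula to $M$ classifiers and a polynomial-time sampler for a distribution $D$, such that:*

- *if the formula is satisfiable, some $w\in[0,1]^M$ whose nonzero entries are all equal has profile exactly $\nu$;*
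- *otherwise $L(w,b)\ge G(\nu)-\varepsilon$ for all $w\in\mathbb R^M$ and $b\in\mathbb R^K$.*

The proof is in Appendices C and D. Its starting point is to draw a component $P$ of a splitting, and then independent vectors $V_1,\dots,V_N$ from $P$. A weighting that selects one of them has profile $\nu$. A weighting that is spread over many of them produces the Gaussian in (2), with $\alpha$ equal to the sum of the weights and $t$ equal to their Euclidean norm. Linear constraints force the weights to be spread unless the formula is satisfiable. A violation of the constraints produces noise that is independent of the label, and such noise is no more useful than a bias.

*Proof of Theorem 2, part 2.* Suppose that an efficient learner guarantees risk $G(\nu)-3\varepsilon$ on $\nu$, and run it on the instance of Lemma 8. If the formula is satisfiable, Markov's inequality shows that with probability at least $\varepsilon$ the output has risk at most $G(\nu)-2\varepsilon$. Otherwise every output has risk at least $G(\nu)-\varepsilon$. Repeating the learner $O(1/\varepsilon)$ times and estimating the risks on fresh examples decides satisfiability with bounded error. ∎

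The good weighting in Lemma 8 is a plain majority vote of a subset of the classifiers. Normalizing it to a probability vector multiplies its scores by a factor that tends to zero as the subset grows. For bounds stated on probability vectors, the lower bound thus concerns the shape of the profile at a small scale.

This restriction is necessary. If the normalized vote is decided by a gap of at least $\theta$, then $O(\ln(K/\varepsilon)/\theta^2)$ sampled classifiers reproduce it up to error $\varepsilon$ (cf. Schapire et al., 1998). For fixed $\theta$ and $\varepsilon$ they can be found by enumeration in polynomial time.

## 6 Discussion

We have identified, for every profile, the smallest risk that an efficient weighting procedure can guarantee. The step from single classifiers to pairs, which motivated the C-bound and the tandem bound, is necessary by Theorem 4 and sufficient by Theorem 2.

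The lower bound applies to learners that return weights and biases, and it does not cover nonlinear aggregation rules. When the output must be a probability vector over the given classifiers, Theorem 5 settles the guarantees that depend on the margin, but we have not determined the optimum for general profiles. Finally, the constant $\kappa$ may be large for nearly optimal surrogates, and we have not evaluated the bounds experimentally.

## Appendix A. Proof of Lemma 3

For any surrogate and any splitting, Jensen's inequality and (1) give
$$\Phi(\nu)\ge\mathbb E[\Phi_Y(\mu_P,T_P)]\ge\mathbb E[r_Y(\mu_P,T_P)].$$
The last expression is an average over $(\alpha,t,b)\sim R$ of the expectation in (2). Hence $\Phi(\nu)\ge G(\nu)$.

For the converse, fix a rational $\varepsilon>0$. We take $\Phi_y\equiv1$ for labels of probability zero and ignore them below. Let $\nu_y$ be the distribution of $V$ given $Y=y$, and let $\mathcal P_y$ be the simplex of distributions on its support. The laws of splittings form a convex and weakly compact set of probability measures on $\bigcup_y\mathcal P_y\times\{y\}$.

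**One rounding for all splittings.** Given a splitting, choose $(\alpha,t,b)$ for which the expectation in (2) is below $G(\nu)+\varepsilon$. Replace $t$ by $t+\beta^2$ and $b$ by $b-\beta(1,2,\dots,K)+\beta^2g'$, where $g'$ is an independent standard Gaussian vector. For every outcome of $(P,g,g')$, the prediction is unchanged once $\beta>0$ is small enough, because ties are resolved toward the smallest index. By dominated convergence, the risk is still below $G(\nu)+\varepsilon$ for some $\beta>0$. The risk is now continuous in the parameters, so we can make them rational.

Thus every splitting has an elementary rounding with risk below $G(\nu)+\varepsilon$. For an elementary rounding, $r_y$ is continuous on $\{T\succeq\mu\mu^\top\}$. Its risk is therefore a continuous affine function of the law of the splitting. By compactness, finitely many elementary roundings suffice for all splittings. By the minimax theorem, some mixture $R$ of them satisfies
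$$\max_{(P,Y)}\mathbb E[r_Y(\mu_P,T_P)]<G(\nu)+\varepsilon.\tag{3}$$
The inequality is strict, so the mixture weights can be taken rational.

**A linear majorant.** Let $\hat r_y$ be the least concave majorant of $P\mapsto r_y(\mu_P,T_P)$ on $\mathcal P_y$. Its value at $\nu_y$ is the supremum of the average of $r_y$ over finite decompositions of $\nu_y$. Hence (3) gives $\mathbb E[\hat r_Y(\nu_Y)]\le G(\nu)+\varepsilon$.

Since $\nu_y$ lies in the relative interior of $\mathcal P_y$, the function $\hat r_y$ has a supporting affine function there, which we write as $P\mapsto\mathbb E_P[c_y(V)]$. Rounding the numbers $c_y(v)$ up to rationals, we obtain
$$\mathbb E_P[c_y(V)]\ge r_y(\mu_P,T_P)\ \text{ for all }P\in\mathcal P_y,\qquad\mathbb E_\nu[c_Y(V)]\le G(\nu)+2\varepsilon.\tag{4}$$

**The surrogate.** By continuity and compactness, there is a rational $\gamma>0$ such that $r_y(\mu,T)\le r_y(\mu_P,T_P)+\varepsilon$ whenever $P\in\mathcal P_y$, $T\succeq\mu\mu^\top$, and $\|(\mu,T)-(\mu_P,T_P)\|_1\le\gamma$. Here the norm is entrywise. Define
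$$\Phi_y(\mu,T)=\varepsilon+\min_{P\in\mathcal P_y}\Big(\mathbb E_P[c_y(V)]+\frac1\gamma\big\|(\mu,T)-(\mu_P,T_P)\big\|_1\Big).$$
By linear programming duality, $\Phi_y$ is a maximum of finitely many rational affine functions.

To check (1), consider a minimizing $P$. If the norm is at most $\gamma$, then (1) follows from (4) and the choice of $\gamma$. Otherwise $\Phi_y(\mu,T)\ge1$, since $\mathbb E_P[c_y(V)]\ge0$.

Finally, taking $P$ to be a point mass gives $\Phi_y(v,vv^\top)\le c_y(v)+\varepsilon$ on the support of $\nu_y$. Hence $\Phi(\nu)\le G(\nu)+3\varepsilon$. ∎

## Appendix B. Proof of Theorem 5

**A tail representation.** We use a known formula for the buffered probability of exceedance (Mafusalov and Uryasev, 2018) and include its proof. Let $m$ have positive mean. If $m>0$ almost surely, then $H(m)=0$ and we let $\mathcal B$ be the empty event. Otherwise there are $\theta>0$ and a possibly randomized event $\mathcal B$ such that $m\le\theta$ on $\mathcal B$, $m\ge\theta$ outside $\mathcal B$, and $\mathbb E[m\mathbb 1_{\mathcal B}]=0$. To construct them, start from $\{m\le0\}$ and add the smallest positive values of $m$ until the mean is zero. For every $\theta'>0$,
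$$\mathbb E[(1-m/\theta')_+]\ge\mathbb E[(1-m/\theta')\mathbb 1_{\mathcal B}]=\mathbb P(\mathcal B),$$
with equality at $\theta'=\theta$. Hence $H(m)=\mathbb P(\mathcal B)/2$. If $m\le1$, the infimum defining $H$ can be restricted to $\theta\le1$.

**Part 1.** For an example, let $\xi\in\{\pm1\}^M$ have $\xi_j=1$ exactly when $h_j$ is correct, so that $m_w=\langle w,\xi\rangle$. The learner solves the linear program
$$\min\Big\{\frac1{2n}\sum_{i=1}^n(1-\langle u,\xi^{(i)}\rangle)_+\;:\;u\ge0,\ \textstyle\sum_ju_j\ge1\Big\}$$
and sets $\theta=1/\sum_ju_j$ and $w=\theta u$. The expected value of the program is at most the infimum of $H$ in the theorem.

Next the learner draws an index $J\sim w$. If $\theta=1$, it returns $w'=e_J$. Otherwise it independently draws $a\in[0,\theta]$ with the continuous distribution function
$$F(a)=\frac{a(1-\theta)}{\theta(1-a)}$$
and returns $w'=(w+ae_J)/(1+a)$.

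Fix an example and write $m=m_w$, so that $\mathbb E[\xi_J]=m$. If $\theta<1$, the sign of $m_{w'}$ is that of $m+a\xi_J$, which is almost surely nonzero. For $|m|\ge\theta$ it equals the sign of $m$. For $|m|<\theta$ its expectation is
$$\operatorname{sign}(m)F(|m|)+m\big(1-F(|m|)\big)=m/\theta.$$
Consequently $\mathbb P(m_{w'}\le0)\le\frac12(1-m/\theta)_+$. The same inequality is immediate when $\theta=1$.

The expected empirical frequency of $\{m_{w'}\le0\}$ is thus at most the value of the program. These events are homogeneous halfspaces in $\xi$ and have VC dimension at most $M$. The expected uniform deviation of their frequencies from their probabilities is $O(\sqrt{M/n})$, which proves the claim.

**Part 2.** Take $\alpha=1$, $t=0$, and $b_1-b_2$ uniform on $[-\theta,\theta]$. The probability of error at margin $m$ is at most $\frac12(1-m/\theta)_+$. For rational $\theta$ this defines a surrogate, so Lemma 3 gives $G(\nu)\le H(m)$.

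Conversely, choose $\mathcal B$ independently of $Y$, and let $P$ be the distribution of $V$ given $Y$ and $\mathbb 1_{\mathcal B}$. On $\mathcal B$ we have $\mu_P=0$, and $\Sigma_P$ is the same for both labels. Given $\mathcal B$, the scores in (2) are therefore independent of the uniform label. Hence $G(\nu)\ge\mathbb P(\mathcal B)/2=H(m)$. ∎

## Appendix C. Proof of Lemma 8

We first construct examples $(a,Y)$ in which $a$ is an integer matrix with $K$ rows and zero column sums. Appendix D converts them into votes.

A Label Cover instance consists of a regular graph and maps $\pi_{e,v}:[N]\to[N']$, one for each edge $e$ and each endpoint $v$ of $e$. An assignment $f$ of symbols in $[N]$ to the vertices satisfies $e=\{u,v\}$ if $\pi_{e,u}(f(u))=\pi_{e,v}(f(v))$.

**Theorem C.1 (Smooth Label Cover; Guruswami et al., 2016).** *For every $\zeta>0$ there is $d$ such that for every $\gamma>0$ there are $N$ and $N'$ for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a fraction $\zeta$ of the edges. The instances have the following properties.*

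1. *Every preimage $\pi_{e,v}^{-1}(j)$ has at most $d$ elements.*
2. *For every vertex $v$ and all $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*
3. *Every set containing a fraction $\beta$ of the vertices induces at least a fraction $\beta^2/2$ of the edges.*

**Theorem C.2 (Bentkus, 2005).** *Let $Z_1,\dots,Z_N$ be independent centered vectors in $\mathbb R^k$ whose sum has invertible covariance $\Sigma$. For every convex set, the probabilities assigned to it by the law of $\sum_iZ_i$ and by $\mathcal N(0,\Sigma)$ differ by at most $ck^{1/4}\sum_i\mathbb E\|\Sigma^{-1/2}Z_i\|_2^3$, where $c$ is an absolute constant.*

Write $G=G(\nu)$. Multiplying $V$ by a positive integer does not change $G$, and it can be undone by dividing the weights by that integer. We may thus assume that $V$ has integer entries, bounded in absolute value by $\Gamma$. Fix a splitting for which the expectation in (2) is at least $G-\varepsilon$ for all $(\alpha,t,b)$.

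### C.1 Spread weights

Draw $(P,Y)$, and then draw $V_1,\dots,V_N$ independently from $P$. Call $z\in\mathbb R^N$ *spread* if $\|z\|_\infty\le\tau\|z\|_2$.

Given $P$, the sum $\sum_iz_iV_i$ has mean $\alpha\mu_P$ and covariance $t^2\Sigma_P$, where $\alpha=\sum_iz_i$ and $t=\|z\|_2$. The set of scores that lead to a given prediction is convex. For spread $z$, Theorem C.2 applied in the range of $\Sigma_P$ shows that replacing the sum by a Gaussian changes the conditional risk by at most $\min(1,c_P\tau)$. Here $c_P<\infty$ depends only on $P$. There is no change if $z=0$ or $\Sigma_P=0$.

By dominated convergence, we can fix $\tau>0$, independently of $N$, such that $\mathbb E[\min(1,c_P\tau)]\le\varepsilon$. We now apply Theorem C.1 with
$$\zeta=\frac{\varepsilon^2\tau^4}{2048},\qquad\gamma=\frac{\varepsilon^2\tau^4}{2048\,d^4},$$
which fixes $N$.

The law of $(V_1,\dots,V_N,Y)$ lies in the rational polytope of distributions under which every $(V_i,Y)$ has law $\nu$. Replace it by a rational point of this polytope within total variation distance $\varepsilon$. The new law has a finite description that does not depend on the instance. Under it,
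$$\mathbb E\Big[\ell\Big(\sum_iz_iV_i+b,\,Y\Big)\Big]\ge G-3\varepsilon\quad\text{for all spread }z\text{ and all }b.\tag{5}$$

### C.2 The examples

There is a weight $z_{v,i}$ for each vertex $v$ and each $i\in[N]$. For each edge $e=\{u,v\}$, oriented arbitrarily, and each $j\in[N']$, define the linear form
$$A_{e,j}(z)=\sum_{i\in\pi_{e,u}^{-1}(j)}z_{u,i}-\sum_{i\in\pi_{e,v}^{-1}(j)}z_{v,i}.$$
Let $B=8\Gamma\sqrt N/\tau$, and fix an integer $q\ge K^2(B+1)/\varepsilon$.

To generate an example, draw independently a uniform vertex $v$, a tuple $(V_1,\dots,V_N,Y)$, and a uniform vector $U_{e,j}\in[q]^K$ for every pair $(e,j)$. Put $\xi_{e,j}=KU_{e,j}-\langle U_{e,j},\mathbf 1\rangle\mathbf 1$. The matrix $a$ is defined by
$$az=\sum_iz_{v,i}V_i+\sum_{e,j}A_{e,j}(z)\,\xi_{e,j}.\tag{6}$$
Its entries are polynomially bounded integers, and its columns sum to zero.

Suppose that an assignment $f$ satisfies all the edges, and let $z_{v,i}=\mathbb 1(i=f(v))$. Then all the forms $A_{e,j}$ vanish, so $(az,Y)=(V_{f(v)},Y)$ has law $\nu$.

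### C.3 The unsatisfiable case

Suppose that no assignment satisfies more than a fraction $\zeta$ of the edges. Fix $z$ and $b$, and let $\Delta=\max_{e,j}|A_{e,j}(z)|$. We bound the risk conditionally on the vertex $v$, in three cases.

**The vector $z_v$ is spread.** The second sum in (6) is independent of $(V_1,\dots,V_N,Y)$. We condition on it and absorb it into the bias. By (5), the risk is at least $G-3\varepsilon$.

**The violation is large, $\Delta>\tau\|z_v\|_2/4$.** The first sum in (6) contributes at most $2\Gamma\sqrt N\|z_v\|_2\le B\Delta$ to the difference of any two scores. Deleting this sum can change the sign of the difference only if the rest of the difference lies in $[-B\Delta,B\Delta]$. The rest contains an independent term equal to $\pm K\Delta$ times a uniform element of $[q]$, so this event has probability at most $(B+1)/q$.

By a union bound over pairs of labels, the deletion changes the prediction with probability at most $\varepsilon$. After the deletion the scores are independent of $Y$, which corresponds to $\alpha=t=0$ in (2). The risk is therefore at least $G-2\varepsilon$.

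**Neither condition holds.** We call such vertices *decisive* and show that their fraction is below $\varepsilon$. Suppose otherwise. For a decisive $v$, define
$$I_v=\Big\{i:|z_{v,i}|\ge\frac{\tau\|z_v\|_2}{4}\Big\},\qquad I'_v=\Big\{i:|z_{v,i}|\ge\frac{\tau\|z_v\|_2}{4d}\Big\}.$$
Then $1\le|I_v|\le16/\tau^2$ and $|I'_v|\le16d^2/\tau^2$.

Call an edge *good* if both endpoints are decisive and, at each endpoint $v$, the map $\pi_{e,v}$ is injective on $I'_v$. By properties 2 and 3, the fraction of good edges is at least
$$\frac{\varepsilon^2}2-2\gamma\Big(\frac{16d^2}{\tau^2}\Big)^2=\frac{\varepsilon^2}4.$$
On a good edge, each preimage at an endpoint $v$ contains at most one element of $I'_v$. By property 1, its elements outside $I'_v$ have total absolute weight at most $\tau\|z_v\|_2/4$.

Let $e=\{u,v\}$ be good, with $\|z_u\|_2\ge\|z_v\|_2$. Since $z_u$ is not spread, some $i$ has $|z_{u,i}|>\tau\|z_u\|_2$. Let $j=\pi_{e,u}(i)$. The sum of $z_u$ over the preimage of $j$ exceeds $\frac34\tau\|z_u\|_2$ in absolute value. Since $\Delta\le\tau\|z_u\|_2/4$, the corresponding sum of $z_v$ exceeds $\frac12\tau\|z_u\|_2\ge\frac12\tau\|z_v\|_2$ in absolute value. Hence $\pi_{e,v}^{-1}(j)$ contains an element of $I_v$.

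Assign to each decisive vertex $v$ a uniformly random element of $I_v$. In expectation this satisfies a fraction at least $\frac{\varepsilon^2}4(\tau^2/16)^2=2\zeta$ of the edges, a contradiction.

Averaging over $v$, we obtain $\mathbb E[\ell(az+b,Y)]\ge G-4\varepsilon$ for all $z$ and $b$. Lemma D.1 converts the examples into votes at an additional cost of $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ proves Lemma 8. ∎

## Appendix D. From integer vectors to votes

**Lemma D.1.** *Let $(a,Y)$ be random, where the columns $a_1,\dots,a_p$ of $a$ are integer vectors in $[-Q,Q]^K$ whose entries sum to zero. For every $\varepsilon>0$ there is a polynomial-time randomized map from $a$ to a matrix $x$ of centered votes of $M=O_{K,\varepsilon}(pQ)$ classifiers, such that:*

1. *for every $z\in\{0,1\}^p$ there is $w\in\{0,1\}^M$ with $xw=az$ always;*
2. *every $(w,b)$ satisfies $L(w,b)\ge\inf_{z,b'}\mathbb E[\ell(az+b',Y)]-\varepsilon$.*

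*Proof.* We let $\mathcal X=[K]^M$ and take the coordinates as classifiers. They are divided into $\Lambda$ blocks, each consisting of $p$ groups of $KQ$ classifiers. One block $s^*$, chosen uniformly, is *active*. Its $j$-th group casts $Q+(a_j)_y$ votes for each label $y$. Every group in the other blocks casts $Q$ votes for each label. Within each group, the votes are arranged uniformly at random, independently of the other groups.

The centered votes of the $j$-th active group sum to $a_j$, and those of an inactive group sum to zero. Giving weight $z_j$ to every member of the $j$-th group of every block proves the first claim.

**Decomposition of the scores.** Fix $(w,b)$. Let $z^s_j$ be the average weight in group $j$ of block $s$. Let $d_h$ be the weight of classifier $h$ minus the average in its group, and let $x_h$ be the column of $x$ for $h$. Define
$$\sigma_s^2=\sum_{h\in\text{block }s}d_h^2,\qquad Z_s=\sum_{h\in\text{block }s}d_hx_h.$$
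Then
$$xw+b=az^{s^*}+Z_{s^*}+\Big(b+\sum_{s\ne s^*}Z_s\Big).$$
Given $s^*$, the last term is independent of $(a,Y)$ and acts as a random bias. It therefore suffices to show that deleting $Z_{s^*}$ changes the prediction with probability $O_K(\Lambda^{-1/2})$.

**Moments.** Fix labels $y\ne y'$ and condition on $s^*$ and $(a,Y)$. Let $\chi_h=\mathbb 1(h(X)=y)-\mathbb 1(h(X)=y')$. The contribution of $Z_s$ to the difference of the two scores is $D_s=\sum_{h\in\text{block }s}d_h\chi_h$. The variables $D_s$ are independent.

Within a group, the $\chi_h$ are exchangeable and the $d_h$ sum to zero. The contribution of the group thus has mean zero and variance
$$\big(\mathbb E[\chi_1^2]-\mathbb E[\chi_1\chi_2]\big)\sum_hd_h^2,$$
where $\chi_1$ and $\chi_2$ belong to two of its members. In particular, $\mathbb E[D_s^2]\le2\sigma_s^2$ for every block.

In an inactive group we have $\mathbb E[\chi_1^2]=2/K$ and $\mathbb E[\chi_1\chi_2]\le0$. Hence $\mathbb E[D_s^2]\ge2\sigma_s^2/K$ for $s\ne s^*$. In each group of such a block, match the voters for $y$ with the voters for $y'$ at random. Given the unordered pairs $\{h,h'\}$, the variable $D_s$ is a sum of terms $\pm(d_h-d_{h'})$ with independent uniform signs. Thus $D_s$ is symmetric, and $\mathbb E[D_s^4]\le3(2\sigma_s^2)^2$. The Paley–Zygmund inequality gives
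$$\mathbb P\big(|D_s|\ge\sigma_s/\sqrt K\big)\ge\frac1{12K^2}\qquad(s\ne s^*).\tag{7}$$

**Anti-concentration.** Number the blocks so that $\sigma_1\ge\dots\ge\sigma_\Lambda$, and suppose that $s^*=k$. If $\sigma_k=0$, there is nothing to delete. Otherwise let $J$ be the number of blocks $s<k$ with $|D_s|\ge\sigma_k/\sqrt K$.

Condition on the magnitudes of the inactive $D_s$. Their signs are independent and uniform. By the Littlewood–Offord inequality of Erdős (1945), the sum $\sum_{s\ne k}D_s$ falls into any fixed interval of length $\sigma_k/\sqrt K$ with probability at most
$$2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}.$$
By (7), $J$ stochastically dominates a binomial variable with $k-1$ trials and success probability $1/(12K^2)$, so $\mathbb E[1/(J+1)]\le12K^2/k$. Averaging over the magnitudes, every such interval has probability at most $K\sqrt{12/k}$.

Deleting $Z_k$ can change the sign of the difference of the two scores only if $\sum_{s\ne k}D_s$ lies in a closed interval of length $|D_k|$. This interval is independent of the inactive blocks. It is covered by at most $1+\sqrt K|D_k|/\sigma_k$ intervals of the length above, and the expectation of this number is at most $1+\sqrt{2K}$. The sign therefore changes with probability $O_K(k^{-1/2})$.

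A union bound over the pairs $y,y'$ and an average over $k\in[\Lambda]$ give $O_K(\Lambda^{-1/2})$. Choosing $\Lambda$ large enough in terms of $K$ and $\varepsilon$ completes the proof. ∎
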